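\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\dist}{dist}

\title{Blind Separation of Two Compact Components\\ from Smoothly Separable Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear robust PCA splits each sample into a point of an unknown manifold and a sparse vector with random support. This paper lets both components range over unknown compact sets. Suppose that the sets come from two given families, and that any member of the first can be separated from any member of the second by a $C^4$ map once both are known. Can they still be separated when neither is known? At what statistical cost? We prove that the set of all sums determines both sets, and the splitting of every sum, up to one common shift. No curvature, connectedness or manifold structure is needed, but the statement fails for unbounded sets. We then consider closed $C^r$ manifolds, $r>4$, of dimension at most $d$, with uniform bounds on smoothness, separation and sampling density. In fixed ambient dimension, $n$ unlabeled sums with noise at most $\sigma$ can be split, up to the shift, with root mean square error $O((\log n/n)^{r/d}+\sigma)$. The exponent involves the larger of the two dimensions rather than their sum, and it cannot be improved in general.
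\end{abstract}

\section{Introduction}
Splitting a superposition into its parts is a basic task in imaging, signal processing and genomics. Robust PCA \cite{candes} does this when one part is low rank and the other is sparse. Lyu, Sha, Qin, Yan, Xie and Wang \cite{lyu} replaced the low rank part by an unknown manifold, in the model
\begin{equation}\label{model}
\tilde X_i=X_i+S_i+E_i\in\R^p,\qquad i=1,\dots,n,
\end{equation}
where $E_i$ is small noise. Their error bound needs incoherent tangent spaces and a uniformly random support for the sparse part. They note that $S_i$ is sometimes a second signal, and they ask what is gained by using the entire manifold instead of separate patches.

A second signal, such as a moving object or a family of pen strokes, has an unknown shape of its own and need not have random support. We therefore study \eqref{model} when $X_i\in A$ and $S_i\in B$ for two \emph{unknown compact sets} $A$ and $B$. Only the sums are observed.

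When $A$ and $B$ are known manifolds with nearly orthogonal chords, Hegde and Baraniuk \cite{hegde} give a provable separation algorithm. Sums of manifolds also model neural representations \cite{bhalla}, and generic uniqueness of the splitting for a given dictionary of manifolds is shown in \cite{biased}. For unknown components, the closest results concern additive decoders. Lachapelle et al.\ \cite{lachapelle} identify the components when all their first and second derivatives are linearly independent at every point. For dimensions $d_j$ this forces $p\ge\sum_j d_j(d_j+3)/2$ and excludes flat regions. Matthes, Han and Shen \cite{matthes} weaken this condition and give others based on the supports of Jacobians. These are local conditions on derivatives, and the conclusions concern infinite data.

We show that compactness can take the place of such conditions. The paper has two main results.
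\begin{enumerate}
\item If every pair of compact sets allowed by the model can be separated by a smooth map, then the pair need not be known: $A+B$ determines $A$ and $B$ up to opposite shifts (Theorem~\ref{main}).
\item For closed manifolds, the separation can be done at the rate for learning one component alone (Theorem~\ref{rate}). This rests on a rigidity inequality that holds for every transversal pair of closed $C^2$ manifolds (Theorem~\ref{rigid}).
\end{enumerate}
Unlike \cite{lachapelle,matthes}, we need all combinations of the two components to occur, and we need the model to distinguish the two types of component in advance, as robust PCA does.

\section{Methodology}
All sets are nonempty, $A+B=\{a+b:a\in A,\ b\in B\}$, and $d_H$ is the Hausdorff distance.

\begin{definition}
A \emph{separator} for $(A,B)$ is a $C^4$ map $\pi:\R^p\to\R^p$ with $\pi(a+b)=a$ for all $a\in A$, $b\in B$. The pair is \emph{separable} if it has a separator. Two families $\mathcal A,\mathcal B$ are separable if every pair in $\mathcal A\times\mathcal B$ is.
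\end{definition}

A separator is what one would apply if $A$ and $B$ were known, and it depends on both sets. The families express prior knowledge, such as ``incoherent'' and ``sparse''. Section~\ref{examples} gives examples.

Our basic estimator chooses any $(\hat A,\hat B)\in\mathcal A\times\mathcal B$ with
\begin{equation}\label{fit}
d_H\big(\hat A+\hat B,\{\tilde X_1,\dots,\tilde X_n\}\big)\le2\epsilon,
\end{equation}
where $\epsilon$ bounds the noise and the gaps in the sample. It then applies the separator $\hat\pi$ of that pair, so that $\hat X_i=\hat\pi(\tilde X_i)$ and $\hat S_i=\tilde X_i-\hat X_i$. The pairs $(A,B)$ and $(A+z,B-z)$ produce the same data, so errors are measured up to one shift $z$ shared by all samples.

Section~\ref{geo} explains the geometry. Section~\ref{theory} states the uniqueness theorem and the consistency of \eqref{fit}. Section~\ref{cost} gives the rate for manifolds, and Section~\ref{algo} the algorithm that attains it. The proofs are in the appendix.

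\section{Geometric explanation}\label{geo}
Separability alone does not give uniqueness. Consider the parabolas
\[
A_\theta=\{(t\cos\theta,\ t\sin\theta,\ t^2):t\in\R\}.
\]
For $|\theta|<\pi/8$, the families $\{A_\theta\}$ and $\{A_{\theta+\pi/2}\}$ are separable by polynomial maps. Yet $A_\theta+A_{\theta+\pi/2}$ is the same paraboloid for every $\theta$. A compact sum can contain a piece of this paraboloid, so even a strictly convex patch of data may not determine the splitting.

The global fact we use is that every linear function has a maximum on each compact component. Let $h_K(\xi)=\max_{x\in K}\xi\cdot x$. If $A+B=A'+B'$, then
\begin{equation}\label{g}
g:=h_A-h_{A'}=h_{B'}-h_B .
\end{equation}
It is enough to show that $g$ is linear. Because $g$ has two expressions, we can shrink $A$ and $A'$ together, or $B$ and $B'$ together, without changing it. This reduces the problem to sets made of smooth leaves of constant dimension. The directions in which the two splittings disagree turn out to be tangent to these leaves. At convex points, curvature confines any disagreement to hyperplane sections, where induction on the dimension applies. The one exception is a sum that is a closed hypersurface, and such a sum would enclose zero volume.

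\section{Theoretical guarantees}\label{theory}
\begin{theorem}\label{main}
Let $A,A',B,B'\subset\R^p$ be compact, and let the four pairs $(A,B)$, $(A',B')$, $(A,B')$, $(A',B)$ be separable. If $A+B=A'+B'$, then there is $z\in\R^p$ such that
\[
a+b=a'+b'\quad\Longrightarrow\quad a-a'=z
\]
for all $a\in A$, $b\in B$, $a'\in A'$, $b'\in B'$. In particular, $A=A'+z$ and $B=B'-z$.
\end{theorem}

\noindent\textbf{Remark.} The parabolas show that compactness cannot be dropped. Three of the four pairs are not enough either: in $\{0,1\}+\{0,2,4\}=\{0,1,2\}+\{0,3\}$, only $(A',B)$ fails to be separable. The theorem extends to any number of families for which addition always has a $C^4$ left inverse, by applying it to one component and the sum of the others.

\begin{corollary}\label{consistent}
Let $\mathcal A,\mathcal B$ consist of compact subsets of the ball of radius $L$, and fix for each pair a separator of $C^5$ norm at most $L$. There is a function $\omega$, depending only on $p$ and $L$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$ and the following property. Suppose that $(A,B)\in\mathcal A\times\mathcal B$, that the points $X_i+S_i$ are $\epsilon$-dense in $A+B$, and that $\|E_i\|\le\epsilon$. Then \eqref{fit} has a solution, and every solution satisfies
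\[
\min_z\max_i\big(\|\hat X_i-X_i-z\|+\|\hat S_i-S_i+z\|\big)\le\omega(\epsilon).
\]
\end{corollary}

\section{The cost of not knowing the manifolds}\label{cost}
A \emph{closed manifold} is compact, connected, without boundary and of positive dimension.

\subsection{A rigidity inequality}
Let $A$ and $B$ be closed manifolds. Write $\Pi_A(a)$, $\Pi_B(b)$ and $\Pi(a,b)$ for the orthogonal projections onto the normal spaces $N_aA$, $N_bB$ and $N_aA\cap N_bB$. If $A$ and $B$ move with velocities $u$ and $v$, the data show only the normal velocity $\Pi(u+v)$ of the sum. The next result says that this controls both motions, with no loss of derivatives.

\begin{theorem}\label{rigid}
Let $A,B\subset\R^p$ be closed $C^2$ manifolds with $T_aA\cap T_bB=\{0\}$ for all $a,b$. There is $C=C(A,B)$ such that all $u\in L^2(A;\R^p)$ and $v\in L^2(B;\R^p)$ satisfy
\begin{equation}\label{korn}
\min_{z\in\R^p}\Big(\int_A\|\Pi_A(u-z)\|^2+\int_B\|\Pi_B(v+z)\|^2\Big)\le C\int_A\int_B\big\|\Pi(a,b)\big(u(a)+v(b)\big)\big\|^2 .
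\end{equation}
\end{theorem}

\subsection{The rate}
\textbf{Assumption M.} Fix $r>4$, $L\ge1$, and smooth closed Riemannian manifolds $\Sigma_1,\Sigma_2$ of dimensions $d_1,d_2$. Put $d=\max(d_1,d_2)$. For $j=1,2$, let $\mathcal F_j$ be a family of maps $f_j:\Sigma_j\to\R^p$ with H\"older norm $\|f_j\|_{C^r}\le L$. For every $(f_1,f_2)\in\mathcal F_1\times\mathcal F_2$, the map $F(t)=f_1(t_1)+f_2(t_2)$ satisfies
\[
\|F(t)-F(t')\|\ge\dist(t,t')/L\qquad\text{on }\Sigma_1\times\Sigma_2 .
\]
The sets $A,B$ are the images of an unknown pair in $\mathcal F_1\times\mathcal F_2$. The pairs $(X_i,S_i)$ are i.i.d., with a density between $1/L$ and $L$ on $A\times B$. The noise is arbitrary subject to $\|E_i\|\le\sigma$.

\medskip
The two components of a sample may be dependent, and the manifolds may have flat parts.

\begin{theorem}\label{rate}
Under Assumption M, the algorithm of Section~\ref{algo} satisfies, for $n\ge2$,
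\begin{equation}\label{risk}
\mathbb E\min_z\frac1n\sum_{i=1}^n\big(\|\hat X_i-X_i-z\|^2+\|\hat S_i-S_i+z\|^2\big)\le C\Big[\Big(\frac{\log n}{n}\Big)^{2r/d}+\sigma^2\Big].
\end{equation}
The constant depends only on $p$, $r$, $L$, the $\Sigma_j$ and the $\mathcal F_j$.

Conversely, for every $d$ and $r>4$ there are families in $\R^{2d+3}$ that satisfy Assumption M for some $L$, with $d_1=d_2=d$ and $\sigma=0$, on which every estimator has worst-case risk at least $cn^{-2r/d}$.
\end{theorem}

\noindent\textbf{Remark.} The exponent $r/d$ is the one for estimating a single $d$-dimensional manifold from clean samples \cite{aamari}. Treating $A+B$ as an unstructured manifold gives only $r/(d_1+d_2)$. The gain resembles the one in additive regression \cite{stone}, but here the covariates are not observed.

\section{Optimization algorithm}\label{algo}
Taking closures preserves Assumption M, so we assume that each $\mathcal F_j$ is compact in $C^4$. We identify a pair of maps with its pair of images and use the pseudometric
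\[
\Delta\big((A,B),(A',B')\big)=\min_z\max\{d_H(A+z,A'),\,d_H(B-z,B')\}.
\]

The algorithm refines a \emph{pilot} $f=(f_1,f_2)\in\mathcal F_1\times\mathcal F_2$. Let $F$ be its sum map, and let $\Pi(t)$ be the projection onto the normal space of $F$ at $t$. Corrections are pairs $v=(v_1,v_2)$ with $v_j\in L^2(\Sigma_j;\R^p)$. We write $\|v\|_2$ for their norm and $\bar v(t)=v_1(t_1)+v_2(t_2)$.

To remove reparametrizations, fix smooth subbundles $\mathcal N_j\subset\Sigma_j\times\R^p$ complementary to the tangent spaces of $f_j$. To remove shifts, let $\Lambda v$ be the minimizing $z$ in \eqref{korn} for the pilot. It is unique and linear in $v$, because no nonzero vector is tangent to a closed manifold at every point. Set
\[
\mathcal G=\{v:\ v_j\text{ is a section of }\mathcal N_j,\ \Lambda v=0\}.
\]
Let $\mathcal V$ be the space of pairs of continuous piecewise polynomials of degree $\lceil r\rceil$ on uniform refinements, of mesh $\ell=C_1(\log n/n)^{1/d}$, of fixed smooth triangulations of the $\Sigma_j$. Let $\mathcal V_\eta\subset\mathcal V$ be the convex set on which both components have sup norm and Lipschitz constant at most $\eta$.

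Lemma~\ref{local} gives each pilot two constants $\eta_f,\delta_f>0$. By compactness, fix finitely many pilots whose open $\Delta$-balls of radius $\delta_f/2$ cover $\mathcal F_1\times\mathcal F_2$.

\medskip
\noindent\textbf{Algorithm 1: blind separation.}
\begin{enumerate}
\item Find a pair in $\mathcal F_1\times\mathcal F_2$ that minimizes the left side of \eqref{fit}. Take a pilot $f$ whose ball contains it, and set $\psi=0$.
\item Assign to each sample a minimizer $t_i=(t_{i1},t_{i2})$ of $\|\tilde X_i-F(t)-\bar\psi(t)\|$.
\item Replace $\psi$ by a solution of the convex program
\begin{equation}\label{convex}
\min_{\psi\in\mathcal V_{\eta_f}}\ \frac1n\sum_i\big\|\Pi(t_i)\big(F(t_i)+\bar\psi(t_i)-\tilde X_i\big)\big\|^2+\dist(\psi,\mathcal G)^2 .
\end{equation}
\item Perform steps 2 and 3 a total of $\lceil r\log_2n\rceil$ times, then step 2 once more. Output $\hat X_i=(f_1+\psi_1)(t_{i1})$ and $\hat S_i=(f_2+\psi_2)(t_{i2})$.
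\end{enumerate}
Alternating a reassignment with a convex program follows \cite{lyu}. Measuring residuals in the normal direction is the point-to-plane idea of \cite{chen}. We make no efficiency claim for step 1.

\section{Examples}\label{examples}
\textbf{Two cones.} Let $\mathcal K_1,\mathcal K_2$ be closed symmetric cones that meet only at $0$. Let $\mathcal A$ consist of all compact subsets of $C^4$ submanifolds whose chords lie in $\mathcal K_1$, and define $\mathcal B$ from $\mathcal K_2$ in the same way. The submanifolds may have several components, of different dimensions. Tangent vectors are limits of rescaled chords, so addition is an injective immersion on the product of two such submanifolds. It therefore embeds a neighborhood of $A\times B$, and the first component of its inverse extends, after a cutoff, to a separator. Thus these families are separable.

\medskip\noindent
\textbf{Incoherent data and gross errors.} Let $\mathcal K_1=\{v:p\|v\|_\infty^2\le\mu\|v\|^2\}$, and let $\mathcal K_2$ be the $2s$-sparse vectors, where $2s\mu<p$. Suppose that a $d$-dimensional manifold has tangent coherence $\bar\mu$ in the sense of \cite{lyu}, and geodesic distances at most $\Gamma$ times the Euclidean ones. Integrating along paths puts its chords in $\mathcal K_1$ with $\mu=\bar\mu d\Gamma^2$. The family $\mathcal B$ contains every compact set of $s$-sparse vectors whose nonzero entries are bounded away from zero. Theorem~\ref{main} applies with no randomness in the supports, even if the same coordinates are corrupted in every sample.

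\medskip\noindent
\textbf{An unknown dictionary.} Keep $\mathcal K_1$, and let $\mathcal K_2$ be the vectors with at least half of their energy on some $s$ coordinates. Then $\mathcal B$ contains the combinations of at most $k$ atoms of a dictionary, with coefficient magnitudes in $[1/L,L]$, provided that any $2k$ atoms are independent and span a subspace of $\mathcal K_2$. The dictionary need not be known.

\section{Conclusion}
For compact sets from separable families, the sum determines the components up to a shift. For closed manifolds under Assumption M, the exponent of the error is that of a single component. Both results use the data set as a whole, since an individual patch can be ambiguous.

Our constants come from compactness and may depend badly on $p$. The sample must also fill out $A+B$, so the results do not replace finite-sample bounds for random supports in high dimension. We do not know whether Lipschitz separators suffice. That extension would admit sparse errors with arbitrarily small entries.

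\section{Appendix}
\subsection{Proof of Theorem \ref{main}}
Let $Z=A+B=A'+B'$. Let $\pi,\pi'$ be separators for $(A,B)$ and $(A',B')$, cut off to have compact support. Write
\[
P=d\pi,\qquad Q=d\pi',\qquad w=\pi-\pi' .
\]
Each $x\in Z$ has unique representations $x=a+b=a'+b'$, and $w(x)=a-a'=b'-b$. We must show that $w$ is constant on $Z$. The hypotheses are symmetric in the two components, and also in the primed and unprimed sets. They pass to compact subsets whose sums agree.

\medskip\noindent\textbf{Plan of the proof.} Section~\ref{hull} reduces the claim to linearity of the function $g$ in \eqref{g}. Section~\ref{leaves} studies the smooth leaves of the sets. Section~\ref{induct} proves by induction on $p$ that the distributional Hessian of $g$ vanishes.

\subsubsection{Reduction to convex hulls}\label{hull}
A point of $Z$ is \emph{exposed} if it is the only minimizer on $Z$ of some linear function. Every compact set has such a point. The first lemma is the lowest-element argument familiar from direct sums of integers \cite{bruijn}.

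\begin{lemma}\label{lowest}
If $\{x\in Z:w(x)=z\}$ is open in $Z$ and contains an exposed point, then it equals $Z$.
\end{lemma}
\begin{proof}
Translate the four sets so that all four components of the exposed point are $0$. Then $z=0$, the four sets lie in $Z$, and there is $\xi$ with $\xi\cdot x>0$ on $Z\setminus\{0\}$. For $a\in A$, we have $w(a)=0$ exactly when $a\in A'$. For $b\in B$, we have $w(b)=0$ exactly when $b\in B'$.

Suppose that the compact set $\{w\ne0\}\cap Z$ is nonempty, and let $x=a+b$ minimize $\xi$ on it. If $a$ and $b$ are both nonzero, both lie strictly lower than $x$. Then $a\in A'$ and $b\in B'$, so $w(x)=0$. Hence $x\in A\cup B$, and likewise $x\in A'\cup B'$. Separability of the cross pairs gives $A\cap B'=A'\cap B=\{0\}$, and $w$ vanishes on $A\cap A'$ and on $B\cap B'$. This contradicts $w(x)\ne0$.
\end{proof}

\begin{lemma}\label{linear}
If $g$ is linear, then $w$ is constant on $Z$.
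\end{lemma}
\begin{proof}
After opposite shifts of $A'$ and $B'$, assume $g=0$. Then $A$ and $A'$ have the same convex hull, whose extreme points lie in $A\cap A'$. The same holds for $B$ and $B'$. The zero set of $w$ in $Z$ is $(A\cap A')+(B\cap B')$, so it contains the exposed points. By Lemma~\ref{lowest} and symmetry, it suffices to show that $B\cap B'$ is open in $B$.

Let $b\in B$ be close to $b_0\in B\cap B'$. For $a\in A\cap A'$ put $w_a=w(a+b)$. Let $\epsilon=\max_a\|w_a\|$ be attained at $a_*$. Since $w(a+b_0)=0$, we have $\epsilon\to0$ as $b\to b_0$. Now $b+w_a\in B'$ and $a_*\in A'$, so
\[
\pi'(a_*+b+w_a)-\pi'(a_*+b)=w_{a_*}.
\]
Taylor's formula gives $Q(a_*+b)w_a=w_{a_*}+O(\epsilon^2)$. With $\xi=Q(a_*+b)^Tw_{a_*}$, it follows that $\xi\cdot w_a=\epsilon^2+O(\epsilon^3)$ for every $a\in A\cap A'$.

Take for $a$ an extreme point of the common hull that minimizes $\xi$. Since $a-w_a\in A'$, we get $\xi\cdot w_a\le0$. Thus $\epsilon=0$ when $b$ is close enough to $b_0$, and then $b\in B'$.
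\end{proof}

\subsubsection{Leaves of a compact set}\label{leaves}
For a compact set $K$ and $x\in K$, let $\Tan_xK$ be the cone of limits of $\lambda_k(x_k-x)$, where $\lambda_k\ge0$ and $K\ni x_k\to x$. Let $\cT_xK\supset\Tan_xK$ be the common kernel of the differentials at $x$ of all $C^1$ functions that vanish on $K$.

If a $C^1$ map sends $K$ into $K'$, its differential sends $\Tan$ into $\Tan$ and $\cT$ into $\cT$. Its action on $\cT_xK$ depends only on the restriction of the map to $K$. Applying this to the four separators and to translations gives
\begin{equation}\label{split}
\cT_xZ=\cT_aA\oplus\cT_bB=\cT_{a'}A'\oplus\cT_{b'}B',\qquad
\cT_aA\cap\cT_{b'}B'=\cT_{a'}A'\cap\cT_bB=\{0\}.
\end{equation}
On $\cT_xZ$, the maps $P$ and $Q$ are the projections onto the first summands. In particular,
\begin{equation}\label{eig}
\text{if }v\in\cT_xZ\text{ is an eigenvector of both }P\text{ and }Q,\text{ then }Pv=Qv .
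\end{equation}

Let $\mathfrak X(K)$ be the set of compactly supported $C^3$ vector fields on $\R^p$ whose flows preserve $K$. We use two classical theorems.
\begin{itemize}
\item \emph{Nagumo's theorem} \cite{nagumo}. A compactly supported $C^3$ field $V$ lies in $\mathfrak X(K)$ if and only if $\pm V(x)\in\Tan_xK$ for every $x\in K$.
\item \emph{The orbit theorem} \cite{stefan,sussmann}. The orbits of the group generated by these flows are connected immersed $C^3$ submanifolds, to which the fields are tangent. Their dimension is lower semicontinuous. A continuous map from a manifold to $\R^p$ whose image lies in one orbit is continuous into that orbit.
\end{itemize}
We call the orbits inside $K$ its \emph{leaves}. We write $T_xK\subset\Tan_xK$ for the tangent space of the leaf through $x$.

\begin{lemma}\label{product}
Addition is a $C^3$ diffeomorphism from the product of the leaf of $A$ through $a$ and the leaf of $B$ through $b$ onto the leaf of $Z$ through $x=a+b$. Moreover,
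\begin{equation}\label{comm}
(PQ-QP)\Tan_xZ\subset T_xZ .
\end{equation}
\end{lemma}
\begin{proof}
Let $V\in\mathfrak X(A)$ have flow $\Phi_t$. After a cutoff, $V\circ\pi$ lies in $\mathfrak X(Z)$, and its flow on $Z$ is $a+b\mapsto\Phi_t(a)+b$. The same holds for $B$, so the sum of two leaves lies in one leaf.

Conversely, let $V\in\mathfrak X(Z)$. For each $b\in B$, the field $U_b(y)=P(y+b)V(y+b)$ lies in $\mathfrak X(A)$ by Nagumo's theorem. A trajectory $a(t)+b(t)$ of $V$ satisfies $\dot a=U_{b(t)}(a)$. This equation can be solved locally inside any leaf of $A$, so by uniqueness $a(t)$ stays in one leaf. So does $b(t)$. Thus the leaves correspond as sets. By the last part of the orbit theorem, addition and $(\pi,\mathrm{id}-\pi)$ are mutually inverse $C^3$ maps between them.

For \eqref{comm}, let $v\in\Tan_xZ$ and $e=(I-P)v\in\Tan_bB$. Take any $y\in A$, and evaluate $P$ and $Q$ at $y+b$. The cone $\Tan_{y+b}Z$ contains $e$, hence also $Qe$ and $(I-Q)e$. Applying $P$ and using $Pe=0$ gives
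\[
\pm PQe\in\Tan_yA .
\]
By Nagumo's theorem, $y\mapsto(PQ)(y+b)e$ lies in $\mathfrak X(A)$. At $y=a$ this gives $PQ(I-P)v\in T_aA$. By symmetry, $(I-P)QPv\in T_bB$. Their difference is $(PQ-QP)v$.
\end{proof}

The same holds for the primed sets. Together with \eqref{split}, this gives
\begin{equation}\label{dims}
\dim T_aA=\dim T_{a'}A',\qquad\dim T_bB=\dim T_{b'}B'\qquad\text{whenever }a+b=a'+b'.
\end{equation}

\begin{lemma}\label{codim}
If all leaves of $A$ have dimension $m_1\ge1$ and all leaves of $B$ have dimension $m_2\ge1$, then $m_1+m_2\le p-2$.
\end{lemma}
\begin{proof}
A vector $\xi\ne0$ is normal to the leaf through a point where it is maximized on $Z$. Hence $m_1+m_2\le p-1$. Suppose that equality holds.

We first show that, near each $a\in A$, the set $A$ coincides with a small embedded piece of the leaf through $a$. Otherwise there are $a_k\in A$ off this piece with $a_k\to a$. Join each $a_k$ to its nearest point on the piece. A subsequence of the unit directions converges to some $e\perp T_aA$. For every $b\in B$, the map $\pi(\cdot+b)$ is $C^1$ and is the identity on $A$, so $P(a+b)e=e$. Thus $P(a+b)$ is the identity on $W=T_aA+\R e$ and zero on $T_bB$. Counting dimensions gives $W\oplus T_bB=\R^p$ for all $b$. This fails when $b$ maximizes a nonzero $\xi\perp W$, and such a $\xi$ exists because $m_2\ge1$.

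So $A$, and likewise $B$, is a compact manifold without boundary. Take components $A_0,B_0$. Their sum is a closed embedded hypersurface. It therefore bounds a region of positive volume, and $A_0,B_0$ are orientable. By Stokes' theorem, that volume is, up to sign,
\[
\int_{A_0\times B_0}(a_1+b_1)\,(da_2+db_2)\wedge\dots\wedge(da_p+db_p),
\]
where subscripts denote coordinates. After expansion, each term has a factor $\int_{A_0}da_I$ or $\int_{B_0}db_J$. These are integrals of exact forms over closed manifolds, so the volume is zero, a contradiction.
\end{proof}

\subsubsection{The induction}\label{induct}
\textbf{The case $p=1$.} If $A$ and $B$ had accumulation points $a$ and $b$, then $P(a+b)$ would equal both $1$ and $0$. So we may assume that $B$ is finite. For fixed $a'\in A'$, the map sending $b'\in B'$ to the $B$-component of $a'+b'$ is injective, because $(A,B')$ is separable. Hence $B'$ is finite, and $w=b'-b$ takes finitely many values. Lemma~\ref{lowest} applies.

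\medskip
Now let $p\ge2$ and assume the theorem in $\R^{p-1}$. It then holds for any quadruple whose sum lies in a hyperplane: translate the sets into a linear hyperplane and compose the separators with the projection onto it. By Lemma~\ref{linear}, it suffices to show that $g$ is linear.

\medskip\noindent\textbf{Step 1: leaves of constant dimension.}
Consider the quadruples of compact subsets $A_0,B_0,A'_0,B'_0$ with $A_0+B_0=A'_0+B'_0$ and $h_{A_0}-h_{A'_0}=g$. By compactness, both properties pass to the intersection of a chain. Zorn's lemma gives a minimal quadruple. It has the same $g$, so we may assume that it is the original one.

Let $A_0$ and $A_0'$ be the unions of the leaves of least dimension in $A$ and $A'$. They are compact by semicontinuity. By \eqref{dims}, $A_0+B=A'_0+B'$, and so $h_{A_0}-h_{A'_0}=h_{B'}-h_B=g$. Minimality gives $A_0=A$. The same argument applies to $B$. Thus the leaves of $A$ and $B$ have constant dimensions $m_1$ and $m_2$.

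\medskip\noindent\textbf{Step 2: agreement at convex points.}
Suppose that $x\in Z$, $\xi\ne0$ and $c>0$ satisfy
\begin{equation}\label{growth}
\xi\cdot(y-x)\le-c\|y-x\|^2\qquad\text{for all }y\in Z .
\end{equation}
We claim that $P=Q$ on $T_xZ$. If $m_1=0$ or $m_2=0$, this follows from \eqref{dims}. Otherwise the leaf $M$ through $x$ has codimension at least two, by Lemma~\ref{codim}.

Write $M$ near $x$ as a $C^3$ graph $y\mapsto(y,\varphi_0(y),\varphi_1(y),\dots)$ over $T_xZ$, with the $\varphi_0$ axis along $-\xi$. By \eqref{growth}, $\nabla^2\varphi_0$ is positive definite near $x$. The parametrization $(a,b)\mapsto a+b$ has no mixed second derivatives, so the second fundamental form of $M$ vanishes on $T_aA\times T_bB$. Hence $P$, and likewise $Q$, is self-adjoint for both $\nabla^2\varphi_0$ and $\nabla^2\varphi_1$. Both therefore commute with
\[
R=(\nabla^2\varphi_0)^{-1}\nabla^2\varphi_1 ,
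\]
which is diagonalizable over $\R$. On a dense open set of $y$, the multiplicities of $R$ are locally constant, and its eigenvalues and eigenspaces are $C^1$. By continuity, it suffices to prove there that $P=Q$ on each eigenspace $V$. If $\dim V=1$, this is \eqref{eig}.

Let $\dim V\ge2$, with eigenvalue $\lambda$. We use the classical computation for multiple principal curvatures \cite{cecil}. For sections $u,v$ of $V$, differentiating $(\nabla^2\varphi_1-\lambda\nabla^2\varphi_0)(u,v)=0$ in a direction $e$ gives
\[
(\nabla^3\varphi_1-\lambda\nabla^3\varphi_0)(u,v,e)=d\lambda(e)\,\nabla^2\varphi_0(u,v).
\]
The left side is symmetric. Given $e\in V$, choose $0\ne u\in V$ with $\nabla^2\varphi_0(u,e)=0$. Comparing the arguments $(u,u,e)$ and $(u,e,u)$ gives $d\lambda(e)=0$.

So $\lambda$ is constant along any integral curve of a section of $V$, and then so is $\nabla\varphi_1-\lambda\nabla\varphi_0$. The fixed nonzero vector
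\[
\zeta=(\lambda\nabla\varphi_0-\nabla\varphi_1,\,-\lambda,\,1,\,0,\dots,0)
\]
is therefore normal to $M$ along the whole curve. Let $Z_0$ be the set of points that can be reached from the curve by piecewise $C^1$ paths in $\{y\in M:\zeta\perp T_yM\}$. The function $y\mapsto\zeta\cdot y$ is constant on $Z_0$.

Now $\zeta$ is normal to $M$ at $a+b$ exactly when it is normal to both $T_aA$ and $T_bB$. Adding the $A$-part of one such path to the $B$-part of another thus gives a path of the same kind. Hence $Z_0$ is the sum of its $A$-part and its $B$-part. The same holds for the primed parts, and for the closures. Since $\overline{Z_0}$ lies in a hyperplane, the induction hypothesis makes $w$ constant on it. Differentiating along the curve gives $P=Q$ on $V$, which proves the claim.

\medskip\noindent\textbf{Step 3: the Hessian of $g$.}
For almost every $\xi$, the point $x(\xi)=\nabla h_Z(\xi)$ is the unique maximizer of $\xi$ on $Z$. At such $\xi$,
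\[
\nabla h_A=\pi\circ x,\qquad\nabla h_{A'}=\pi'\circ x,\qquad\nabla g=w\circ x .
\]
As the gradient of a convex function, $x$ has locally bounded variation. Its derivative is a symmetric positive semidefinite matrix measure, with an absolutely continuous part, a Cantor part and a jump part.

We use the chain rule \cite[Theorem 3.96]{afp}. Composition with a Lipschitz $C^1$ map $\Phi$ multiplies the first two parts by $d\Phi$, evaluated at the approximate limit of $x$. It replaces each jump $x^+-x^-$ by $\Phi(x^+)-\Phi(x^-)$. Let $H$ denote the density of either of the first two parts. Then, almost everywhere for that part:
\begin{itemize}
\item $PH$ and $QH$ are symmetric, because they are densities of the Hessians of $h_A$ and $h_{A'}$;
\item the range of $H$ lies in $\cT_xZ$, by the chain rule for a countable $C^1$-dense set of compactly supported functions that vanish on $Z$.
\end{itemize}
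We show that all three parts of the derivative of $w\circ x$ vanish.

\emph{Jump part.} Since $p\ge2$, we can ignore $\xi=0$. At a jump point $\xi\ne0$, both $x^+$ and $x^-$ maximize $\xi$ on $Z$. The set of maximizers lies in a hyperplane. It is the sum of the maximizers on $A$ and $B$, and also of those on $A'$ and $B'$. By induction, $w(x^+)=w(x^-)$.

\emph{Cantor part.} By Alberti's theorem \cite{alberti}, $H$ has rank one almost everywhere, so $H=\tau\tau^T$. Symmetry of $PH$ and $QH$ makes $\tau$ an eigenvector of both maps. By \eqref{eig}, $(P-Q)H=0$.

\emph{Absolutely continuous part.} We use Alexandrov's theorem, in the form given in \cite{aa}. At almost every $\xi$, the function $h_Z$ has a second order expansion with Hessian $H$, and its subgradients at $\xi+\theta$ equal $x+H\theta+o(\|\theta\|)$. Hence the range $U$ of $H$ lies in $\Tan_xZ$. Since $h_Z$ is Lipschitz, there is also $C$ with
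\[
h_Z(\xi+\theta)\le(\xi+\theta)\cdot x+C\|\theta\|^2\qquad\text{for all }\theta .
\]
Taking $\theta=(y-x)/(2C)$ gives \eqref{growth}.

By Step 2, $P$ and $Q$ agree on the invariant subspace $T_xZ$, so $J=PQ-QP$ vanishes there. By \eqref{comm}, $JU\subset T_xZ$, and so $J^2=0$ on $U$. Symmetry of $PH$ and $QH$ says that $P$ and $Q$ preserve $U$ and are self-adjoint for the inner product $\langle Hu,Hv\rangle=u^THv$. Thus $J$ is skew-adjoint on $U$, and $J^2=0$ forces $J=0$. So $U$ has a basis of common eigenvectors, and \eqref{eig} gives $(P-Q)H=0$.

Therefore $\nabla g$ is constant and $g$ is linear. This proves Theorem~\ref{main}.\qed

\subsection{Proof of Corollary \ref{consistent}}
The true pair satisfies \eqref{fit}. Suppose that there are instances with $\epsilon\to0$ whose errors stay above a positive constant. Along a subsequence, the sets $A,B,\hat A,\hat B$ converge in Hausdorff distance, and their four separators converge locally in $C^4$. Since $d_H(A+B,\hat A+\hat B)\le4\epsilon$, the limits satisfy the hypotheses of Theorem~\ref{main}. Hence $\hat\pi-\pi$ tends to a constant, uniformly over the data points. Also $\|\pi(\tilde X_i)-X_i\|\le C\epsilon$. The errors therefore tend to zero, a contradiction.\qed

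\subsection{Proof of Theorem \ref{rigid}}
Write $N_a=N_aA$ and $N_b=N_bB$. We repeatedly use that every $\xi\in\R^p$ lies in some $N_a$ and in some $N_b$, namely at its maximizers.

\medskip\noindent\textbf{Step 1: reduction to the kernel.}
Both sides of \eqref{korn} ignore tangential parts, so let $u$ and $v$ be normal fields. The matrix $G_A(a)=\int_B\Pi(a,b)\,db$ is positive definite on $N_a$, since each $\xi\in N_a$ is fixed by some $\Pi(a,b)$. The same holds for $G_B(b)=\int_A\Pi(a,b)\,da$.

The quadratic form on the right of \eqref{korn} is thus given by the invertible multiplication operator $G_A\oplus G_B$ plus an integral operator with continuous kernel, which is compact. By the Fredholm alternative, the form is coercive modulo its kernel. It remains to show that every $(u,v)$ in the kernel is the normal part of some $(z,-z)$.

Such a pair satisfies $G_A(a)u(a)=-\int_B\Pi(a,b)v(b)\,db$. So $u$ is $C^1$, and so is $v$. We can write
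\begin{equation}\label{ker}
u(a)+v(b)=\alpha(a,b)+\beta(a,b),\qquad\alpha\in T_aA,\quad\beta\in T_bB,
\end{equation}
with $\alpha,\beta$ of class $C^1$. For $\xi\in N_a\cap N_b$ we have $\xi\cdot u(a)=-\xi\cdot v(b)$. This number depends on neither $a$ nor $b$, and we call it $\gamma(\xi)$. The function $\gamma$ is odd, has linear growth, and is linear on each $N_a$ and each $N_b$. It is continuous by compactness. If $\gamma(\xi)=\xi\cdot z$ for some $z$, then $u-z$ and $v+z$ are tangent, as required. So it suffices to show that $\gamma$ is linear.

\medskip\noindent\textbf{Step 2: $\gamma$ is linear near almost every point.}
Let $\II_\xi$ be the second fundamental form of $A$ in the normal direction $\xi$. Differentiating \eqref{ker} in $a$ gives
\begin{equation}\label{solv}
\xi\cdot du=\II_\xi(\alpha(a,b),\cdot)\quad\text{on }T_aA,\qquad\text{for }\xi\in N_a\cap N_b .
\end{equation}
Hence, for \emph{every} $\xi\in N_a$, the form $\xi\cdot du$ vanishes on $\ker\II_\xi$.

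Suppose that $\II_{\xi_0}$ is definite for some $\xi_0\in N_a$. Define $\alpha_0$ by $\xi_0\cdot du=\II_{\xi_0}(\alpha_0,\cdot)$, and put $\rho_\xi=\xi\cdot du-\II_\xi(\alpha_0,\cdot)$. Then $\rho_\xi=\rho_{\xi+t\xi_0}$ vanishes on $\ker\II_{\xi+t\xi_0}$ for every real $t$. By simultaneous diagonalization, these kernels span $T_aA$. So $\rho_\xi=0$ for all $\xi\in N_a$. Comparing with \eqref{solv}, we get $\alpha(a,b)=\alpha_0$ whenever some $\xi\in N_a\cap N_b$ has $\II_\xi$ nondegenerate.

The triples $(a,b,\xi)$ with $\xi\in N_a\cap N_b$ form a $p$-dimensional $C^1$ manifold. By Sard's theorem, almost every $\xi$ is a regular value of its projection to $\R^p$. At maximizers $a,b$ of such a $\xi$, both second fundamental forms are definite, and they remain so at nearby triples. On a product neighborhood of $(a,b)$, the vector $u-\alpha=\beta-v$ is then independent of $b$ and, by symmetry, of $a$. It is a constant $z$, and $\gamma(\xi')=\xi'\cdot z$ for $\xi'$ near $\xi$.

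\medskip\noindent\textbf{Step 3: $\gamma$ is convex.}
We use a contact set argument of Alexandrov--Bakelman--Pucci type \cite{cc}. Suppose that $\gamma$ is not convex. Then there are a compact cylinder $\Omega$ and a quadratic polynomial $\varphi$, whose Hessian has a negative eigenvalue, such that
\[
\max_\Omega(\gamma-\varphi)>\max_{\partial\Omega}(\gamma-\varphi).
\]
Indeed, take a segment on which $\gamma$ rises above its chord. Bend the chord slightly upward, and add a large multiple of the squared distance to the line.

For $q$ in a small ball, $\gamma(\xi)-\varphi(\xi)-q\cdot\xi$ has a maximizer $\xi_q$ in a fixed compact subset of the interior of $\Omega$. Put $z_q=\nabla\varphi(\xi_q)+q$. By the linear growth of $\gamma$, there is $C$, independent of $q$, with
\begin{equation}\label{touch}
\gamma(\xi_q+\theta)\le\gamma(\xi_q)+z_q\cdot\theta+C\|\theta\|^2\qquad\text{for all }\theta .
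\end{equation}
Choose $a,b$ with $\xi_q\in N_a\cap N_b$. Since $\gamma$ is linear on both spaces, \eqref{touch} forces $\gamma(\xi_q+\theta)=\gamma(\xi_q)+z_q\cdot\theta$ for $\theta\in N_a\cup N_b$.

Take another $q'$ and put $\delta=\xi_{q'}-\xi_q$. Bound $\gamma(\xi_q+\theta)$ by \eqref{touch} at $q'$, and then bound $\gamma(\xi_{q'})$ by \eqref{touch} at $q$. This gives
\[
(z_q-z_{q'})\cdot(\theta-\delta)\le C\big(\|\delta\|^2+\|\theta-\delta\|^2\big)\qquad\text{for }\theta\in N_a\cup N_b .
\]
By transversality and compactness, there is $c>0$ such that every unit vector has a projection of length at least $c$ on $N_a$ or on $N_b$. For $t>\|\delta\|$, choose $\theta$ of length $2t/c$ along such a projection of $z_q-z_{q'}$. We obtain $\|z_q-z_{q'}\|\le C't$. Hence
\[
\|q-q'\|\le C''\|\xi_q-\xi_{q'}\| .
\]
The set of points $\xi_q$ therefore has a Lipschitz map onto a ball, so it is not a null set. By Step 2, $\gamma$ is linear near one of these points. Maximality there forces $\nabla^2\varphi\succeq0$, a contradiction.

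An odd convex function is linear, which completes the proof.\qed

\subsection{Proof of Theorem \ref{rate}}
\subsubsection{The upper bound}
Fix a pilot $f$, with the notation of Section~\ref{algo}. Constants may depend on $f$. A section of $\mathcal N_j$ is comparable in norm to its normal part. So Theorem~\ref{rigid} gives $\|v\|_2^2\le C\int\|\Pi\bar v\|^2$ on $\mathcal G$, and therefore
\begin{equation}\label{coercive}
\|v\|_2^2\le C\Big(\int\|\Pi\bar v\|^2+\dist(v,\mathcal G)^2\Big)\qquad\text{for all }v .
\end{equation}

\begin{lemma}\label{graph}
For every $\eta>0$ there is $\delta>0$ with the following property. Every pair $(A,B)$ of the model within $\Delta$-distance $\delta$ of $f$ is, after opposite shifts, the pair of images of $f_j+\phi_j$, where $\phi\in\mathcal G$, $\|\phi_j\|_{C^1}\le\eta/2$ and $\|\phi_j\|_{C^r}\le C$.
\end{lemma}
\begin{proof}
Let $\tau_j$ be the $C^r$ projection along $\mathcal N_j$ from a neighborhood of $f_j(\Sigma_j)$ to $\Sigma_j$. Let $f_j^*$ be a translate of a member of $\mathcal F_j$ whose image is Hausdorff close to that of $f_j$. Then $\chi=\tau_j\circ f_j^*$ is a diffeomorphism whose inverse is bounded in $C^r$. Moreover, $\phi_j=f_j^*\circ\chi^{-1}-f_j$ is a section of $\mathcal N_j$ that is small in $C^1$. Both facts follow from compactness: a limit of such maps is an embedding onto $f_j(\Sigma_j)$, for which $\chi$ is a diffeomorphism and $\phi_j=0$.

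It remains to arrange $\Lambda\phi=0$. First shift so that both Hausdorff distances are at most $\delta$. For $\|z\|\le R\delta$, let $\phi^z$ represent $(A+z,B-z)$. The point $f_1+\phi_1^z-z$ lies in $A$. It is thus within $\delta$ of $f_1(\Sigma_1)$, and it is within $C(R+1)\delta$ of the point $f_1$. So the normal part of $\phi_1^z-z$ has length at most
\[
\delta+C(R+1)^2\delta^2\le2\delta
\]
for small $\delta$. The same holds for $\phi_2^z+z$. Hence $\|\Lambda\phi^z-z\|\le C_0\delta$, with $C_0$ independent of $R$. Take $R=C_0$, and apply Brouwer's theorem to $z\mapsto z-\Lambda\phi^z$.
\end{proof}

\begin{lemma}\label{local}
There are $\eta_f,\delta_f>0$ such that the following holds when $C_1$ and $n$ are large and $\sigma\le1/2$. If the true pair is within $\Delta$-distance $\delta_f$ of $f$, then with probability at least $1-n^{-2r}$, steps 2--4 started from $f$ give a loss in \eqref{risk} of at most $C(\ell^r+\sigma)^2$.
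\end{lemma}
\begin{proof}
Let $\eta\le1/(4L)$, and take $\delta$ and $\phi$ from Lemma~\ref{graph}. After the shift,
\[
X_i=(f_1+\phi_1)(t^*_{i1}),\qquad S_i=(f_2+\phi_2)(t^*_{i2}).
\]
The $t_i^*$ are i.i.d., with a density bounded above and below independently of $\eta$.

We use standard finite element estimates \cite{bs}. We have $\dim\mathcal V\le C\ell^{-d}$ and $\|v\|_\infty^2\le C\ell^{-d}\|v\|_2^2$ on $\mathcal V$. The interpolant $\psi^*\in\mathcal V$ of $\phi$ has error $O(\ell^r)$ in sup norm and $O(\ell^{r-1})$ in Lipschitz norm. Put $\epsilon=\sigma+C\ell^r$. For large $n$ we then have $\epsilon\le1$, $\psi^*\in\mathcal V_\eta$, and
\[
\tilde X_i=F(t_i^*)+\bar\psi^*(t_i^*)+e_i,\qquad\|e_i\|\le\epsilon,\qquad\dist(\psi^*,\mathcal G)\le\epsilon .
\]

Consider the two empirical quadratic forms on $\mathcal V$
\[
\mathcal E(v)=\frac1n\sum_i\|\Pi(t_i^*)\bar v(t_i^*)\|^2+\dist(v,\mathcal G)^2,\qquad
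\mathcal E'(v)=\frac1n\sum_{i,j}\|v_j(t^*_{ij})\|^2 .
\]
Their expectations are comparable to $\|v\|_2^2$; for $\mathcal E$ this is \eqref{coercive}. Each is an average of i.i.d.\ nonnegative forms that are at most $C\ell^{-d}$ times their expectation. We apply the matrix Chernoff bound \cite{tropp}, as in \cite{cohen}. Both forms are within a factor of two of their expectations, except with probability $C\ell^{-d}e^{-cn\ell^d}$. This is at most $n^{-2r}$ for large $C_1$. We work on the remaining event.

Let $\psi$ be the current iterate and $u=\psi-\psi^*$. The inverse of $F+\bar\psi$ is $2L$-Lipschitz, so step 2 gives
\begin{equation}\label{assign}
\rho_i:=\dist(t_i,t_i^*)\le4L\big(\|\bar u(t_i^*)\|+\epsilon\big).
\end{equation}
Let $\psi'\in\mathcal V_\eta$ and $v=\psi'-\psi^*$. The $i$th residual of $\psi'$ in \eqref{convex} differs from $\Pi(t_i^*)\bar v(t_i^*)$ by
\[
\Pi(t_i)\big[F(t_i)-F(t_i^*)+\bar\psi'(t_i)-\bar\psi'(t_i^*)-e_i\big]+\big[\Pi(t_i)-\Pi(t_i^*)\big]\bar v(t_i^*).
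\]
Since $\Pi(t_i)$ annihilates $dF(t_i)$, and $\bar u,\bar v$ are bounded by $4\eta$, this difference has norm at most
\[
C(\rho_i^2+\eta\rho_i)+\epsilon\le C\big(\eta\|\bar u(t_i^*)\|+\epsilon\big).
\]
So the square root of the objective at $\psi'$ is within $C(\eta\|u\|_2+\epsilon)$ of $\mathcal E(v)^{1/2}$. Comparing the minimizer $\psi^{\rm new}$ with $\psi^*$ gives
\[
\|\psi^{\rm new}-\psi^*\|_2\le C_2\big(\eta\|\psi-\psi^*\|_2+\epsilon\big),
\]
where $C_2$ does not depend on $\eta$.

Set $\eta_f=\min\{1/(4L),1/(2C_2)\}$, and let $\delta_f$ be the corresponding $\delta$. After $\lceil r\log_2n\rceil$ rounds, $\|\psi-\psi^*\|_2\le C\epsilon$. The error on sample $i$ is at most
\[
C\rho_i+\sum_j\|u_j(t^*_{ij})\|+C\ell^r .
\]
By \eqref{assign} and the bound on $\mathcal E'$, its mean square is at most $C\epsilon^2$.
\end{proof}

It remains to justify step 1. Each sum map in the model is a $C^4$ embedding, so the families of images are separable. Let $\delta_*$ be the least value of $\delta_f/2$ among the pilots. By Theorem~\ref{main} and compactness, there is $\epsilon_0\in(0,1)$ with this property: any two pairs of the model whose sums are within Hausdorff distance $2\epsilon_0$ are within $\Delta$-distance $\delta_*$.

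Suppose that $\sigma\le\epsilon_0/2$. With probability at least $1-Ce^{-cn}$, the data are within Hausdorff distance $\epsilon_0$ of $A+B$. The pair found in step 1 is then within $\delta_*$ of the truth, so the chosen pilot $f$ is within $\delta_f$ of the truth. Lemma~\ref{local} and a union bound over the pilots bound the loss with probability $1-O(n^{-2r})$.

The loss is always bounded by a constant. This covers the exceptional event, small $n$, and the case $\sigma>\epsilon_0/2$, and proves \eqref{risk}.

\subsubsection{The lower bound}
Let $\Sigma_1=\Sigma_2$ be the unit sphere in $\R^{d+1}$. Take the families
\[
f_1(t)=(t,0,\phi_1(t)),\qquad f_2(t)=(0,t,\phi_2(t)),\qquad\|\phi_j\|_{C^r}\le1,
\]
with real-valued $\phi_j$. Let the latent points be independent and uniform, and let $E_i=0$. Assumption M holds for a suitable $L$.

On each sphere, choose of order $n$ disjoint caps of radius $cn^{-1/d}$. On each cap, let $\phi_j$ be an independent fair bit times a smooth bump, which equals $\kappa=c'n^{-r/d}$ on the concentric cap of half the radius. For small $c'$, these functions satisfy $\|\phi_j\|_{C^r}\le1$.

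Call a sample \emph{ambiguous} if both its latent points lie in such inner caps, no other sample meets either of its two caps, and its two bits sum to one. Each sample is ambiguous with probability bounded below, and the data determine which samples are. Given the data and the bits of all other caps, the last coordinates of the ambiguous $X_i$ are independent and uniform on $\{0,\kappa\}$.

Minimizing over $z$ can at best subtract the mean of the errors. If there are $N$ ambiguous samples, the conditional risk of any estimator is therefore at least
\[
\frac1n\Big(1-\frac1n\Big)\frac{N\kappa^2}{4}.
\]
Since $\mathbb EN\ge cn$, the Bayes risk is at least $cn^{-2r/d}$, and so is the worst-case risk.\qed

\end{document}
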